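# Spurious communities in Bayesian nonparametric Poisson factor models for networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the generalized gamma process Poisson factor model infers from a network that has no communities. On an Erdős–Rényi multigraph with $n$ nodes, and for fixed hyperparameters with index $\sigma<1/2$, the posterior number of active communities is asymptotic to $n/(2(1-\sigma)\log n)$. Almost all of these communities have the same size. The order $n/\log n$ persists when the network has finitely many true communities and an arbitrarily weak uniform background. Under the gamma hyperpriors used in practice, $\sigma$ converges to the upper end $\bar\sigma$ of its prior range, and the number of communities is $n^{(3+7\bar\sigma)/5+o(1)}$.

## 1 Introduction

Poisson factorization describes the number of directed interactions between $n$ individuals by
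$$A_{ij}\sim\mathrm{Poisson}(\Lambda_{ij}),\qquad \Lambda_{ij}=\sum_k r_kv_{ik}v_{jk},\qquad 1\le i,j\le n. \tag{1}$$
Each term is read as a community, with weight $r_k$ and affiliations $v_{ik}$. Zhou (2015) took the weights to be the jumps of a gamma process. Ayed and Caron (2019) allowed other completely random measures, in particular the generalized gamma process (GGP) with index $\sigma$. They showed that under the prior, the number $K_n$ of communities producing at least one interaction is bounded if $\sigma<0$, logarithmic if $\sigma=0$, and of order $n^{2\sigma}$ if $\sigma>0$. On data, they report the posterior of $K_n$ and $\sigma$.

We ask how many communities this posterior reports when there are none. A constant rate matrix has rank one, so one might expect a single large community, together with the few small ones that the prior supplies. We show that the posterior instead divides the edges evenly among order $n/\log n$ communities.

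The following heuristic gives the reason. Affiliations are random, so a model with few communities predicts heterogeneous degrees. With $K\ll n$ equal communities, the degrees are overdispersed by a factor of order $n/K$. On homogeneous data this costs about $\frac n2\log(n/K)$ in log marginal likelihood. The prior cost of these communities is about $(1-\sigma)K\log n$. The sum is smallest at $K=n/(2(1-\sigma)\log n)$.

Section 2 sets out the model and reviews earlier work. Section 3 states the results, and Section 4 gives the marginal likelihood bounds on which they rest. Proofs are collected in Appendix A.

## 2 Statistical model

### 2.1 Prior construction

The weights $(r_k)$ form a Poisson process with mean measure
$$\rho(dr)=\frac{\kappa}{\Gamma(1-\sigma)}r^{-1-\sigma}e^{-\tau r}dr,\qquad \kappa,\tau>0,\quad\sigma<1,$$
and the $v_{ik}$ are iid $\mathrm{Gamma}(\alpha,1)$. Gamma laws are parameterized by shape and rate. Write $A_{ij}=\sum_kZ_{ijk}$ with $Z_{ijk}\sim\mathrm{Poisson}(r_kv_{ik}v_{jk})$. Community $k$ has size $d_k=\sum_{i,j}Z_{ijk}$ and is *active* if $d_k\ge1$.

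Given the hyperparameters, the number $K_n$ of active communities is Poisson. For fixed hyperparameters its mean satisfies
$$\Psi(n)=O(n^{2\sigma_+}\log n),\qquad\sigma_+=\max(\sigma,0) \tag{2}$$
(Ayed and Caron, 2019, Propositions 3.1 and 3.2).

We write $\mathbb P$ and $\mathbb E$ for the joint law of all variables under the model, and $\Pi(\cdot\mid A)$ for the posterior. Inside a Kullback–Leibler divergence, $\mathbb P$ denotes the marginal law of $A$.

### 2.2 Distribution of the data

Fix $\lambda>0$. Under $P_0$, the $A_{ij}$ are iid $\mathrm{Poisson}(\lambda)$. This is the Erdős–Rényi multigraph.

We also consider $K_0$ true communities on top of this background. Under $P_*$,
$$A_{ij}\sim\mathrm{Poisson}(\lambda+\langle\omega_i,\omega_j\rangle),$$
where the $\omega_i\in\mathbb R_+^{K_0}$ are iid from a law $H$. We assume that $H$ has finite second moments and that $\mathrm{KL}(H\,\|\,\mathrm{Gamma}(\alpha,1)^{\otimes K_0})<\infty$. This includes $\omega_{ik}=\sqrt{r_k}\,v_{ik}$ with fixed weights and correctly specified affiliations.

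Events $B_n$ hold *a posteriori* if the expectation of $\Pi(B_n^c\mid A)$ over the data tends to zero. Convergence a posteriori is defined accordingly.

### 2.3 Related work

Guimerà et al. (2004) observed that random graphs have partitions of high modularity. For a rectangular version of the gamma process model, Ohama et al. (2017) found experimentally that the number of active factors is overestimated. They attributed this to a redundancy among the gamma hyperparameters. The effect proved here is present even when all hyperparameters are fixed.

The closest theory concerns mixtures. Miller and Harrison (2014) proved that Pitman–Yor mixtures are inconsistent for the number of components. For Dirichlet process mixtures, Ascolani (2026) obtained the growth rate of the number of clusters and showed that the extra clusters are of vanishing importance. Cai et al. (2021) proved, without a rate, that the posterior number of components of a misspecified finite mixture diverges. We obtain the rate and its constant for a network model, where the spurious communities carry almost all the edges. We know of no earlier result of this kind for model (1).

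Three ingredients are borrowed. Comparing a test with a lower bound on the evidence goes back to Schwartz (1965). Our lower bound uses a predictable drift, in the manner of Föllmer (1985) and Boué and Dupuis (1998). The constant $z(\sigma)$ below is of the type that governs self-normalized stable sums (Logan et al., 1973; Shao, 1997); we prove the bounds we need directly.

## 3 Asymptotic properties

### 3.1 Fixed hyperparameters

In this subsection $\kappa,\tau,\alpha>0$ and $\sigma<1/2$ are fixed, and
$$m_n=\frac{n}{2(1-\sigma)\log n}.$$

**Proposition 3.1.** *Under $P_0$, we have $K_n/m_n\to1$ a posteriori. Moreover, for every $\epsilon>0$, the proportion of active communities satisfying*
$$\left|\frac{d_k}{2(1-\sigma)\lambda\,n\log n}-1\right|\le\epsilon$$
*tends to one a posteriori.*

The count $m_n$ does not depend on $\lambda,\kappa,\tau$ or $\alpha$. The result covers the gamma process, and also $\sigma<0$, where the prior has finitely many communities. Since the sizes are nearly equal, the spurious communities cannot be removed by discarding the small ones.

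**Proposition 3.2.** *Under $P_*$, for every $\epsilon>0$ there is $C<\infty$ such that*
$$\liminf_{n\to\infty}E_*\,\Pi\left(\frac{n}{C\log n}\le K_n\le\frac{Cn}{\log n}\ \Big|\ A\right)\ge1-\epsilon.$$

This holds however small the fixed background rate $\lambda$ is.

### 3.2 Unknown hyperparameters

Fix $\bar\sigma\in(0,1)$, and let $\kappa$, $\tau$, $\alpha$ and $1-\sigma/\bar\sigma$ be independent $\mathrm{Gamma}(a_0,b_0)$ variables. Ayed and Caron (2019, Section 5) use $a_0=b_0=0.1$. They take $\bar\sigma=1/2$ or $1/4$ in order to limit the growth of $K_n$ to $n$ or $\sqrt n$.

For $\sigma\in(0,1)$, let $z(\sigma)>0$ be the unique root of
$$\int_0^\infty\left(e^{zu-u^2/2}-1\right)u^{-1-\sigma}du=0. \tag{3}$$

**Proposition 3.3.** *Under $P_0$ and this hierarchical prior, a posteriori,*
$$\sigma\to\bar\sigma,\qquad \frac{\alpha}{n^{3/5}}\to\left(\frac{\lambda^2z(\bar\sigma)^4}{2b_0^3}\right)^{1/5},\qquad\frac{\log K_n}{\log n}\to\frac{3+7\bar\sigma}{5}.$$

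On pure noise the posterior therefore selects the largest index it is allowed. The two choices of $\bar\sigma$ above give $n^{13/10+o(1)}$ and $n^{19/20+o(1)}$ communities.

## 4 Characterization of the marginal likelihood

Put $\Delta=2\lambda n$, the mean degree under $P_0$, and
$$g(x)=\log(1+x)-\frac{x}{1+x},\qquad \ell(\alpha)=\lambda\left(\frac1\alpha-\log\Big(1+\frac1\alpha\Big)\right).$$
The function $g$ is increasing, with $g(x)\sim x^2/2$ at zero. Also $g(x)\ge\log x-1$, and the difference vanishes at infinity. Below, $g$ measures the cost of overdispersed degrees and $\ell$ the cost of excess self-loops.

All bounds are for large $n$. In this section the constants $c,C>0$ depend only on $\lambda$ and on a fixed $\alpha_0>0$.

### 4.1 Lower bound

**Lemma 4.1.** *Let $\alpha\ge\alpha_0$, and let $q_k\ge0$ satisfy*
$$\Big|\sum_kq_k-1\Big|\le\frac1n,\qquad\max_kq_k\le\min\Big(\frac1{\sqrt n},\frac{\alpha\log^2n}{n}\Big).$$
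*Let $P_{q,\alpha}$ be the law of $A$ given the weights $r_k=\lambda q_k/\alpha^2$, with the affiliations integrated out. With $x=\Delta\sum_kq_k^2/\alpha$,*
$$\mathrm{KL}(P_0\|P_{q,\alpha})\le\frac n2g(x)+n\ell(\alpha)+C\sqrt n\log^Cn.$$

### 4.2 Upper bound

Following Ayed and Caron (2019, Section 4.1), put $\varsigma_k=\sum_iv_{ik}$ and $\varphi_{ik}=v_{ik}/\varsigma_k$. Then
$$\Lambda=\lambda n^2\sum_kp_k\varphi_k\varphi_k^\top,\qquad p_k=\frac{r_k\varsigma_k^2}{\lambda n^2}.$$
Given the hyperparameters, the $\varphi_k$ are iid $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and independent of $(p_k,d_k)_k$. The $p_k$ form a Poisson process. When $n\alpha+2\sigma>0$, its intensity is
$$\nu(p)=\bar\kappa\,p^{-1-\sigma}w(p),\qquad\bar\kappa=\frac{\kappa\,\Gamma(n\alpha+2\sigma)}{\Gamma(1-\sigma)\Gamma(n\alpha)(\lambda n^2)^\sigma},\qquad w(p)=E\,e^{-\tau\lambda n^2p/S^2}\le1, \tag{4}$$
where $S\sim\mathrm{Gamma}(n\alpha+2\sigma,1)$.

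Call community $k$ *small* if $p_k\le\alpha\varepsilon_n$, where $\varepsilon_n=n^{-1/2}\log^{-2}n$, and *large* otherwise. Define
$$N=\Big(\sum_{\text{small}}p_k^2\Big)^{-1},\qquad\mathcal G=\Big\{\sum_{\text{small}}p_k\ge1-2n^{-1/4},\ \sum_kp_k\le2\Big\}.$$

Let $X_i=\Delta^{-1/2}\big(\sum_j(A_{ij}+A_{ji})-\Delta\big)$ be the standardized degrees, and let $\|M\|_\square=\max_{a,b\in[-1,1]^n}a^\top Mb$. Let $T$ be the event that
$$\|A-\lambda\mathbf 1\mathbf 1^\top\|_\square\le n^{3/2}\log n,\qquad\|X\|^2\le n+\sqrt n\log n,\qquad\operatorname{tr}A\le\lambda n+\sqrt n\log n.$$
This event is typical under $P_0$.

**Lemma 4.2.** *The following bounds hold uniformly in $p=(p_k)$.*

*(i) For $\alpha\ge\alpha_0$ and $x=(1-\lambda/\log^2n)\Delta/(\alpha N)$,*
$$\mathbb P(T\mid p,\alpha)\le e^{-cn\sqrt{\log n}}+\mathbb 1_{\mathcal G}\exp\Big(-\frac n2g(x)+C\sqrt n\log^3n\Big).$$

*(ii) For fixed $\alpha$, the last term may be multiplied by $e^{-n\ell(\alpha)+o(n)}$.*

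*(iii) For all $\alpha\in(0,1]$, $\mathbb P(T\mid p,\alpha)\le e^{-cn}$.*

## 5 Discussion

The model has no inexpensive way to represent a constant rate, and this suggests a repair. Keep the hyperparameters fixed and add a constant $\lambda_0$ to (1), with a positive continuous prior density. Restricting to $|\lambda_0-\lambda|\le1/n$ and $K_n=0$ gives $\mathrm{KL}(P_0\|\mathbb P)\le\Psi(n)+O(\log n)$. By the Donsker–Varadhan inequality, the expected posterior mean of $K_n$ is then at most
$$\mathrm{KL}(P_0\|\mathbb P)+\log\mathbb Ee^{K_n}=O(\Psi(n)+\log n).$$

Our results concern the exact posterior for fully observed count data with gamma affiliations. They do not cover binary observations or a rate $\lambda$ that tends to zero. Proposition 3.2 gives the order of $K_n$ but not its constant.

## Appendix A: Proofs

### A.1 Technical lemmas

By monotonicity and convexity of the divergence, for any probability measure $\mu$,
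$$\mathbb P\ge\pi\int P_\theta\,\mu(d\theta)\quad\Longrightarrow\quad\mathrm{KL}(P\|\mathbb P)\le\log\frac1\pi+\sup_\theta\mathrm{KL}(P\|P_\theta). \tag{5}$$

**Lemma A.1.** *Let $P$ be a law for $A$, let $\Phi(A)$ be positive and bounded, and let $B$ be an event. Suppose that, for some $I$ and $u,v>0$,*
$$\mathrm{KL}(P\|\mathbb P)-E_P\log\Phi\le I+u,\qquad\mathbb E\Phi\le e^{-I+u},\qquad\mathbb E[\Phi\mathbb 1_B]\le e^{-I-u-v}.$$
*Then $E_P\Pi(B\mid A)\le(2u+\log2)/v$.*

*Proof.* The joint laws $Q=\Phi\,\mathbb P/\mathbb E\Phi$ and $R=P(dA)\Pi(\cdot\mid A)$ have the same conditional law given $A$. Hence
$$0\le\mathrm{KL}(R\|Q)=\mathrm{KL}(P\|\mathbb P)-E_P\log\Phi+\log\mathbb E\Phi\le2u.$$
The left inequality gives $\mathbb E\Phi\ge e^{-I-u}$, so $Q(B)\le e^{-v}$. Finally, $R(B)\log(1/Q(B))\le\mathrm{KL}(R\|Q)+\log2$. ∎

**Lemma A.2.** *Let $s_n\to\infty$ and $I_n=o(s_n\log n)$. Suppose that*
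$$\mathrm{KL}(P_0\|\mathbb P)\le I_n+o(s_n),\qquad\mathbb P(T)\le e^{-I_n+o(s_n)}.$$
*If $\mathbb P(T\cap B_n)\le e^{-I_n-cs_n}$ for some $c>0$, then $E_0\Pi(B_n\mid A)\to0$.*

We call such events $B_n$ *negligible*.

*Proof.* We first show that $P_0(T^c)=O(\log^{-2}n)$. For the first condition in $T$, use Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors. For the other two, use Chebyshev's inequality. Here $E_0\|X\|^2=n+1$ and $\operatorname{Var}\|X\|^2=O(n)$, because $\operatorname{Cov}(X_i^2,X_j^2)=O(n^{-2})$ for $i\ne j$.

Now apply Lemma A.1 with $\Phi=\mathbb 1_T+e^{-s_n\log n}$, for which $-E_0\log\Phi\le Cs_n/\log n$. ∎

**Lemma A.3.** *Let $f_z(u)=zu-u^2/2$. For $z,u>0$ and $\sigma\le\sigma_1$,*
$$(e^{f_z(u)}-1)u^{-1-\sigma}\le(2z)^{\sigma_1-\sigma}(e^{f_z(u)}-1)u^{-1-\sigma_1}. \tag{6}$$
*The root $z(\sigma)$ exists, is unique, and is strictly decreasing in $\sigma$. At $z=z(\sigma)$, the integrals $M_j=\int_0^\infty u^{j-1-\sigma}e^{f_z(u)}du$ satisfy $M_2=zM_1$.*

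*Proof.* The function $e^{f_z}-1$ is positive on $(0,2z)$ and negative beyond. This gives (6), strictly for almost every $u$ if $\sigma<\sigma_1$. The integral in (3) is continuous and strictly increasing in $z$, negative at $z=0$, and unbounded. So it has a unique root, and (6) gives the monotonicity. Integrating by parts, $\sigma$ times that integral equals $zM_1-M_2$. ∎

**Lemma A.4.** *Let $\varphi\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ in dimension $n$.*

*(i) For fixed $\alpha,\epsilon>0$, $P(n\|\varphi\|^2<1+1/\alpha-\epsilon)\le e^{-cn}$.*

*(ii) Uniformly in $\alpha\le1$, $P(n\|\varphi\|^2<1.01)\le e^{-cn}$.*

*Proof.* (i) Write $n\|\varphi\|^2=\frac1n\sum v_i^2/(\frac1n\sum v_i)^2$. Apply Chernoff's bound to the lower tail of the numerator and the upper tail of the denominator.

(ii) On this event, at most $0.16n$ indices have $|n\varphi_i-1|>1/4$. So more than half of the ratios $\varphi_{2j-1}/(\varphi_{2j-1}+\varphi_{2j})$ lie in $[3/8,5/8]$. These ratios are iid $\mathrm{Beta}(\alpha,\alpha)$. For $\alpha\le1$ this density is symmetric and nondecreasing away from $1/2$, so the interval has probability at most $1/4$. Apply Hoeffding's inequality. ∎

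**Lemma A.5.** *Fix $\alpha,c_0>0$. Let $V$ be an $n\times k$ matrix of iid $\mathrm{Gamma}(\alpha,1)$ entries, with $1\le k<n$. Then*
$$E\exp\Big(-c_0\sqrt n\min_{y\in\mathbb R^k}\|Vy-\mathbf 1\|_1\Big)\le(Ck/n)^{n/2}.$$

*Proof.* Almost surely all $k\times k$ minors are nonzero. By linear programming, some minimizer solves $k$ of the equations $(Vy)_i=1$ exactly. There are at most $2^n$ choices of these rows. Conditionally on the chosen rows, $y$ is fixed and the other rows are iid.

Such a row is $S\pi$, where $S\sim\mathrm{Gamma}(k\alpha,1)$ is independent of the direction $\pi$. By Stirling's inequality, the density of $\log S$ is at most $\sqrt{k\alpha}$. Hence $P(|S\langle\pi,y\rangle-1|\le t)\le Ct\sqrt k$ for $t\le1/2$, and each remaining row contributes a factor at most $C\sqrt{k/n}$. The expectation is thus at most $2^n(C\sqrt{k/n})^{n-k}$. Conclude using $(n/k)^k\le e^n$. ∎

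### A.2 Proofs of Section 4

#### Proof of Lemma 4.1

Write $Y=\tilde O(a)$ if, for each fixed $m$, the $L^m$ norm of $Y$ is at most $a$ times a power of $\log n$, uniformly in the indices and in $(q,\alpha)$. For martingale differences we use Burkholder's inequality in the form $\|\sum Y_k\|_m^2\le C_m\sum\|Y_k\|_m^2$.

*Step 1: a coupling.* Let $A\sim P_0$. Independently, let $y_{ik}=1+\zeta_{ik}$ be iid $\mathrm{Gamma}(\alpha,\alpha)$, which is the prior law of $v_{ik}/\alpha$. Then $\zeta_{ik}=\tilde O(\alpha^{-1/2})$. Put
$$B_{ij}=A_{ij}+A_{ji}-2\lambda,\qquad b_i=\sum_{j\ne i}B_{ij},\qquad\delta_k=\frac{q_k^2}{\alpha},\qquad\delta=\sum_k\delta_k,\qquad x_l=\Delta\sum_{k>l}\delta_k.$$
Thus $x=\Delta\delta=\tilde O(1)$. Define
$$\gamma_{ik}=\frac{b_i}{1+x}-\Delta\sum_{l<k}\frac{q_l\zeta_{il}}{1+x_l},\qquad\beta_{ik}=\sum_{j<i}B_{ij}\zeta_{jk},\qquad\eta_{ik}=\frac{q_k}\alpha(\gamma_{ik}+\beta_{ik}).$$
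We have $\gamma_{ik}=\tilde O(\sqrt n)$ and $\beta_{ik}=\tilde O(\sqrt{n/\alpha})$. Hence $\eta_{ik}=\tilde O(\sqrt n\,q_k/\alpha)=\tilde O(n^{-1/2})$.

Let $\bar\eta_{ik}$ be $\eta_{ik}$ clipped to $[-1/2,1/2]$, and set
$$\tilde y_{ik}=y_{ik}(1+\bar\eta_{ik}),\qquad 1+e_{ij}=\sum_kq_k\tilde y_{ik}\tilde y_{jk}.$$
Order the pairs $(k,i)$ lexicographically. Given $A$, the variable $\bar\eta_{ik}$ is determined by the earlier $\tilde y$'s. The chain rule for the joint law of $(A,\tilde y)$ therefore gives
$$\mathrm{KL}(P_0\|P_{q,\alpha})\le\alpha\sum_{i,k}E[\bar\eta_{ik}-\log(1+\bar\eta_{ik})]-\sum_{i,j}E[A_{ij}\log(1+e_{ij})-\lambda e_{ij}]. \tag{7}$$

We have $E\gamma_{ik}\beta_{ik}=0$, $E\beta_{ik}^2=2\lambda(i-1)/\alpha$ and $\alpha\sum_{i,k}E|\eta_{ik}|^3=\tilde O(\sqrt n)$. So the first sum in (7) is at most
$$\frac12\sum_{i,k}\delta_kE\gamma_{ik}^2+W+\tilde O(\sqrt n),\qquad W=\binom n2\frac{\lambda\delta}\alpha. \tag{8}$$

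*Step 2: the rates.* Since $|\bar\eta-\eta|\le8\eta^4$, removing the clipping changes $e_{ij}$ by $\tilde O(n^{-2})$. Up to this error,
$$1+e_{ij}=\sum_kq_ky_{ik}y_{jk}(1+\eta_{ik}+\eta_{jk}+\eta_{ik}\eta_{jk}). \tag{9}$$
Define $\Xi_{ij}=\sum_kq_k\zeta_{ik}\zeta_{jk}$ and
$$u_i=\sum_k(q_k\zeta_{ik}+\delta_k\gamma_{ik})=\frac{\delta b_i}{1+x}+\sum_l\frac{q_l\zeta_{il}}{1+x_l}.$$
For $i\neq j$ both are $\tilde O(n^{-1/2})$, and we claim that
$$e_{ij}=u_i+u_j+\Xi_{ij}+\tilde O(1/n). \tag{10}$$
The terms $\sum q_k-1$ and $\sum q_ky_{ik}y_{jk}\eta_{ik}\eta_{jk}$ are $\tilde O(1/n)$. What remains is
$$\sum_k\delta_k\big[(y_{ik}y_{jk}-1)\gamma_{ik}+y_{ik}y_{jk}\beta_{ik}\big]$$
and the same sum with $i$ and $j$ exchanged. Given $A$, this is $\mathbb 1_{j<i}\,\delta B_{ij}/\alpha$ plus a martingale in $k$ with increments $\tilde O(\delta_k\sqrt{n/\alpha})$. Since $n\sum\delta_k^2/\alpha\le n\delta\max_k(q_k/\alpha)^2=\tilde O(n^{-2})$, claim (10) follows.

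*Step 3: the likelihood.* For $e>-1$,
$$|\log(1+e)-e+e^2/2|\le C|e|^3(1+\log^-(1+e)).$$
By concavity of the logarithm and $\tilde y\ge y/2$, we have $\log^-(1+e_{ij})=\tilde O(1)$. So the pair $j<i$ contributes to the second sum of (7)
$$E[B_{ij}e_{ij}]-\tfrac12E[(B_{ij}+2\lambda)e_{ij}^2]+\tilde O(n^{-3/2}).$$

For the first term, use (9). Each of $\eta_{ik}$ and $\eta_{jk}$ is affine in $B_{ij}$ with slope $\tilde O(1/n)$, so the terms containing their product contribute $\tilde O(n^{-3/2})$. The remaining terms of $e_{ij}$ have conditional mean, given $A$,
$$\sum_kq_k-1+\frac{\delta(b_i+b_j)}{1+x}+\frac{\delta B_{ij}}\alpha.$$
Hence $\sum_{j<i}E[B_{ij}e_{ij}]=\sum_iE[b_iu_i]+2W+\tilde O(\sqrt n)$.

For the second term, use (10). Deleting $B_{ij}$ from $u_i$ and $u_j$ changes them by $\tilde O(1/n)$. After this deletion, $u_i,u_j,\Xi_{ij}$ are centered, pairwise uncorrelated and independent of $B_{ij}$. Since $E\Xi_{ij}^2=\delta/\alpha$, these terms sum to $-\frac\Delta2\sum_iEu_i^2-W+\tilde O(\sqrt n)$.

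On the diagonal, $e_{ii}=1/\alpha+\tilde O(n^{-1/2})$. The diagonal therefore contributes $-n\ell(\alpha)+\tilde O(\sqrt n)$.

*Step 4: conclusion.* On combining these estimates with (8), the terms in $W$ cancel. Apart from $n\ell(\alpha)+\tilde O(\sqrt n)$, each node contributes to (7)
$$\frac12\sum_k\delta_kE\gamma_{ik}^2+\frac\Delta2Eu_i^2-E[b_iu_i]=\frac12\sum_l\frac{\Delta\delta_l}{1+x_l}-\frac{\delta\,Eb_i^2}{2(1+x)}.$$
Here $Eb_i^2=\Delta(1-1/n)$. By telescoping, $\log(1+x)=\sum_l\log(1+\Delta\delta_l/(1+x_l))$. Also $\sum_l(\Delta\delta_l)^2=\tilde O(\max_k q_k)=\tilde O(n^{-1/2})$. The display is therefore $g(x)/2+\tilde O(n^{-1/2})$. ∎

#### Proof of Lemma 4.2

*Step 1: regular rate matrices.* Call $\Lambda$ *regular* if
$$\|\Lambda-\lambda\mathbf 1\mathbf 1^\top\|_\square\le2n^{3/2}\log n\quad\text{and}\quad\operatorname{tr}\Lambda\le n\sqrt{\log n}.$$
If $\Lambda$ is not regular, then $\mathbb P(T\mid\Lambda)\le e^{-cn\sqrt{\log n}}$. Indeed, if $\sum\Lambda_{ij}>2\lambda n^2$ or the trace condition fails, this is a Poisson lower tail bound. Otherwise, apply Bernstein's inequality to $a^\top Ab$ for vectors $a,b$ attaining the norm.

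Regularity implies $|\sum p_k-1|\le C\log n/\sqrt n$, which we assume from now on.

*Step 2: the Poisson noise.* Let $\Lambda$ be regular, let $t\in(0,1]$, and let $\vartheta\ge0$ be fixed. Markov's inequality gives
$$\mathbb P(T\mid\Lambda)\le e^{tn/2+\vartheta\lambda n+O(\sqrt n\log n)}\,\mathbb E\big[e^{-t\|X\|^2/2-\vartheta\operatorname{tr}A}\mid\Lambda\big].$$

Let $h_j=\sqrt t\,G_j\mathbb 1_{|G_j|\le\log n}$, with $G_j$ iid standard normal. Then $e^{-ty^2/2}\le E\cos(h_jy)$ for all real $y$. For any $a\in\mathbb R^n$,
$$-\frac t2\|X\|^2=\frac{\|a\|^2}{2t}+\langle a,X\rangle-\frac t2\|X+a/t\|^2.$$
Writing $\psi=a+\mathrm ih$, the conditional expectation above is therefore at most
$$e^{\|a\|^2/(2t)}\,E_h\left|\mathbb E\big[e^{\sum_j\psi_jX_j-\vartheta\operatorname{tr}A}\mid\Lambda\big]\right|.$$

Take $\sum a_j=0$ and $|a_j|\le2\log n$. With $\theta_{ij}=(\psi_i+\psi_j)/\sqrt\Delta$, the inner expectation is the exponential of
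$$\sum_{i,j}\Lambda_{ij}(e^{\theta_{ij}}-1)-(1-e^{-\vartheta})\sum_i\Lambda_{ii}e^{\theta_{ii}}-\sqrt\Delta\sum_j\psi_j.$$
Expand the first sum to second order, and use regularity to replace $\Lambda_{ij}$ by $\lambda$ in the quadratic term. The expression becomes
$$\sum_j\psi_j\mathbb E[X_j\mid\Lambda]+\frac12\sum_j\psi_j^2+\frac1{2n}\Big(\sum_j\psi_j\Big)^2-(1-e^{-\vartheta})\operatorname{tr}\Lambda+O(\sqrt n\log^3n).$$
Since $\sum a_j=0$, the real part of the first three terms is at most $\langle a,\mu\rangle+\frac12\|a\|^2-\frac12\|h\|^2$, where
$$\mu_i=\sqrt\Delta\sum_kp_k(n\varphi_{ik}-1).$$
Also $Ee^{-\|h\|^2/2}\le2(1+t)^{-n/2}$.

Put $t'=t/(1+t)$ and $\chi(y)=\max_{|a|\le\log n}(ay-a^2/(2t'))$. Choose $a$ by centering the vector $(-\chi'(\mu_i))_i$. Centering decreases the norm, and it leaves $\langle a,\mu\rangle$ unchanged because $\sum\mu_i=0$. We obtain
$$\mathbb P(T\mid\Lambda)\le\exp\Big(\frac n2\big(t-\log(1+t)\big)+\vartheta\lambda n-(1-e^{-\vartheta})\operatorname{tr}\Lambda-\sum_i\chi(\mu_i)+C\sqrt n\log^3n\Big). \tag{11}$$

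*Step 3: the affiliations.* Let $\mathcal K$ be a set of communities determined by $p$. Take new independent variables $\xi_k\sim\mathrm{Gamma}(n\alpha,n\alpha)$, so that the $n\varphi_{ik}\xi_k$ are iid $\mathrm{Gamma}(\alpha,\alpha)$. Let $\tilde\mu$ be $\mu$ with $\varphi_k$ replaced by $\xi_k\varphi_k$ for $k\in\mathcal K$. Then $E_\xi\tilde\mu=\mu$, and for regular $\Lambda$,
$$E_\xi\|\tilde\mu-\mu\|^2=\frac{\Delta n}\alpha\sum_{\mathcal K}p_k^2\|\varphi_k\|^2\le\frac{2\max_{\mathcal K}p_k}{\alpha}\,n\sqrt{\log n}=:R.$$
The derivative $\chi'$ is $1$-Lipschitz, so Jensen's inequality gives
$$e^{-\sum\chi(\mu_i)}\le e^R\,E_\xi e^{-\sum\chi(\tilde\mu_i)}.$$

Given $(\varphi_k)_{k\notin\mathcal K}$, the $\tilde\mu_i$ are independent. Moreover, with $G$ standard normal,
$$e^{-\chi(y)}\le e^{-t'y^2/2}+e^{-\log^2n}=E\,e^{\mathrm i\sqrt{t'}Gy}+e^{-\log^2n}.$$
Bounding the gamma characteristic functions by their moduli yields
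$$\mathbb E\big[\mathbb 1_{\text{regular}}\,e^{-\sum\chi(\mu_i)}\mid p,\alpha\big]\le e^R\big(\pi+e^{-\log^2n}\big)^n,\qquad\pi=E\prod_{k\in\mathcal K}\Big(1+\frac{t'G^2\Delta p_k^2}{\alpha^2}\Big)^{-\alpha/2}. \tag{12}$$

*Step 4: proof of (i).* Take $\vartheta=0$. If $\mathcal G$ fails, the large communities have total mass at least $n^{-1/4}$. Let $\mathcal K$ consist of these, and take $t=1$. We use $p_k^2\ge\alpha\varepsilon_np_k$, the inequality $\prod(1+u_k)\ge1+\sum u_k$, and the fact that $(1+u/\alpha)^\alpha$ increases with $\alpha$. They give
$$\pi\le E\big(1+\lambda n^{1/5}G^2/\alpha_0\big)^{-\alpha_0/2}\le n^{-c}.$$
Since $R\le Cn\sqrt{\log n}$, the contribution of regular $\Lambda$ is at most $e^{-cn\log n}$.

On $\mathcal G$, let $\mathcal K$ consist of the small communities, so that $R\le\sqrt n$. For $|G|\le\log n$, each ratio in (12) is at most $\lambda/\log^2n$. The inequality $\log(1+u)\ge u(1-u)$ then gives
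$$\pi\le(1+t'x)^{-1/2}+2e^{-\frac12\log^2n}.$$
As $x\le Cn$, the additive terms change (12) by a bounded factor. Choose $t=x/(1+x)$. Then $(1+t)(1+t'x)=1+x$, and (11) and (12) give (i).

*Step 5: proof of (ii).* Fix $\epsilon>0$. Let $D$ be the total $p$-mass of the small communities with $n\|\varphi_k\|^2<1+1/\alpha-\epsilon$. With $c$ from Lemma A.4(i), convexity of the exponential gives, on $\mathcal G$,
$$\mathbb E\big[e^{cnD/(\alpha\varepsilon_n)}\mid p\big]\le e^{2/(\alpha\varepsilon_n)}.$$
Hence $\mathbb P(D>\epsilon\mid p)\le e^{-n^{3/2}}$. If $D\le\epsilon$, then $\operatorname{tr}\Lambda\ge\lambda n(1+1/\alpha-C\epsilon)$. Repeat Step 4 with $\vartheta=\log(1+1/\alpha)$, and let $\epsilon\to0$.

*Step 6: proof of (iii).* By Lemma A.4(ii) and Markov's inequality, with probability at least $1-2e^{-cn}$, half of the $p$-mass or more lies in communities with $n\|\varphi_k\|^2\ge1.01$. In that case $\operatorname{tr}\Lambda\ge1.004\lambda n$, and the last condition in $T$ has probability at most $e^{-cn}$. ∎

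### A.3 Proofs of Section 3

#### Proof of Proposition 3.1

We apply Lemma A.2 with $s_n=n$ and
$$I_n=\frac n2\log\frac{\Delta}{\alpha m_n}+n\ell(\alpha)=\frac n2\log\log n+O(n).$$

*Lower bound on the evidence.* Let $m=\lceil m_n\rceil$ and $\mathcal J=\{r:|m\alpha^2r/\lambda-1|\le1/\log n\}$. Consider the event that:

- exactly $m$ weights lie in $\mathcal J$;
- their values $q_k=\alpha^2r_k/\lambda$ satisfy $|\sum q_k-1|\le1/n$;
- all communities with weights outside $\mathcal J$ are inactive.

The density of $\rho$ is of order $m^{1+\sigma}$ on $\mathcal J$. A sum of iid uniform variables is symmetric and unimodal, so the second condition keeps at least a fraction $1/n$ of the volume of $\mathcal J^m$. By (2), the event has probability at least
$$e^{-\rho(\mathcal J)-\Psi(n)}\frac{(cm^\sigma/\log n)^m}{n\,m!}=e^{-n/2+o(n)}.$$
On this event Lemma 4.1 applies with $x\sim\Delta/(\alpha m_n)\to\infty$, and its bound is $I_n-n/2+o(n)$. By (5),
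$$\mathrm{KL}(P_0\|\mathbb P)\le I_n+o(n). \tag{13}$$

*Upper bound.* Let $\mathbb P_\gamma$ be the model with $\kappa$ multiplied by $n^{(1-\sigma)\gamma}$, where $\gamma$ is fixed and $(1-\sigma)|\gamma|<1-2\sigma_+$. For $n/\log^2n\le k\le n$, put
$$f(p)=\beta(2kp-k^2p^2),\qquad\beta=(1-\gamma)(1-\sigma)\log n-\sqrt{\log n}.$$
On $\mathcal G\cap\{N\ge k\}$, we have $\sum_{\text{small}}f(p_l)\ge\beta k(1-4n^{-1/4})$. Also $e^{f(p)}-1\le2\beta kp\,e^\beta\,\mathbb 1_{p\le2/k}$. By (4), the $\nu$-integral of the right side is
$$O\big(n^{(1-\sigma)\gamma}\beta e^\beta k^\sigma\big)=o(n).$$
Campbell's formula and Markov's inequality now give
$$\mathbb P_\gamma(\mathcal G,\ N\ge ym_n)\le\exp\Big(-\frac n2(1-\gamma-o(1))y+o(n)\Big),$$
uniformly for $ym_n\le n$. The bound is trivial when $ym_n<n/\log^2n$. In particular, $\mathbb P_\gamma(\mathcal G,N\ge n)\le e^{-cn\log n}$.

When $N=ym_n$, the main term in Lemma 4.2(ii) is at most $\exp(-I_n+\frac n2(1+\log y)+o(n))$. Split the range of $N$ into unit intervals. For $F=(0,\infty)$ or $F=\{y>0:|y-1|\ge\epsilon\}$, we get
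$$\mathbb P_\gamma(T,\ N/m_n\in F)\le\exp\Big(-I_n+\frac n2\sup_{y\in F}\big[1+\log y-(1-\gamma)y\big]+o(n)\Big). \tag{14}$$
With $\gamma=0$, this verifies the hypotheses of Lemma A.2 and shows that $N/m_n\to1$ a posteriori. Also $\mathcal G^c$ is negligible by Lemma 4.2.

*The number of communities.* Given $K_n$, the law of $A$ does not depend on $\kappa$, and $\Psi(n)$ is proportional to $\kappa$. By (2) and (14),
$$\mathbb E\big[e^{\gamma nK_n/(2m_n)}\mathbb 1_T\big]=e^{(n^{(1-\sigma)\gamma}-1)\Psi(n)}\,\mathbb P_\gamma(T)\le\exp\Big(-I_n-\frac n2\log(1-\gamma)+o(n)\Big).$$
Markov's inequality, with small $\gamma$ of either sign, shows that $\{|K_n/m_n-1|>\epsilon\}$ is negligible.

*Their sizes.* The inactive communities form a Poisson process with intensity $e^{-\lambda n^2p}\nu(p)$. Campbell's formula gives
$$\mathbb E\exp\Big(\frac{\lambda n^2}2\sum_{\text{inactive}}p_k\Big)\le e^{\Psi(n)},$$
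so their total mass tends to zero a posteriori. Therefore, a posteriori,
$$\sum_{\text{active, small}}(m_np_k-1)^2\le\frac{m_n^2}N-2m_n(1-o(1))+K_n=o(m_n).$$
On $\mathcal G$ there are at most $2/(\alpha\varepsilon_n)=o(m_n)$ large communities. So all but $o(m_n)$ active communities have $p_k\sim1/m_n$.

Finally, the number of $k$ with $\lambda n^2p_k\ge n$ and $|d_k/(\lambda n^2p_k)-1|>\epsilon/2$ is Poisson with mean at most $C\Psi(n)e^{-cn}$. It exceeds $\log n$ with probability at most $e^{-c'n\log n}$, which is negligible. Since $\lambda n^2/m_n=2(1-\sigma)\lambda n\log n$, the result follows. ∎

#### Proof of Proposition 3.2

*Lower bound on the evidence.* Modify the event used for (13) by requiring also that exactly $K_0$ weights lie in $[1,1+1/n]$, and allowing these communities to be active. Its probability is still at least $e^{-n/2+o(n)}$.

Given the weights, $A$ is the sum of a matrix with law $P_{q,\alpha}$ and an independent matrix from these $K_0$ communities. Under $P_*$, it is the sum of a matrix with law $P_0$ and an independent matrix with rates $\langle\omega_i,\omega_j\rangle$. By the chain rule, the divergence between the second summands is at most $n\,\mathrm{KL}(H\|\mathrm{Gamma}(\alpha,1)^{\otimes K_0})+O(1)$. Data processing and (5) give
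$$\mathrm{KL}(P_*\|\mathbb P)\le\frac n2\log\log n+O(n).$$

*Choice of $\Phi$.* Since $H$ has a density, the constant function and the coordinate functions are linearly independent in $L^1(H)$. So there is a function $\phi$ with $|\phi|\le1$, $E[\phi(\omega)\omega]=0$ and $c_0:=\lambda E\phi(\omega)>0$. Put
$$\Phi(A)=\exp\Big(-\frac1n\sum_{i,j}A_{ij}-\frac1{\sqrt n}\min_{h\in[-1,1]^n}\|Ah-c_0n\mathbf 1\|_1\Big).$$
Take $h_j=\phi(\omega_j)$. Given $\omega_i$, the variables $A_{ij}h_j$, $j\ne i$, are iid with mean $c_0$. Their unconditional second moment is finite. Thus $E_*|(Ah)_i-c_0n|=O(\sqrt n)$, and $-E_*\log\Phi=O(n)$.

*Upper bound.* Under $\mathbb P$, condition on $K_n=k$ and on the pairs $(d_l,\varphi_l)$ of the active communities. The $M=\sum d_l$ edges are then independent, and $A$ has mean $\bar A=\sum_ld_l\varphi_l\varphi_l^\top$. Hoeffding's lemma, summed over sign vectors, bounds the conditional expectation of $\exp(\|A-\bar A\|_\square/\sqrt n)$ by $4^ne^{M/(2n)}$.

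The vector $\bar Ah$ lies in the span of the $\varphi_l$. This span has the law of the column space of $V$ in Lemma A.5. The triangle inequality and that lemma give
$$\mathbb E[\Phi\mid K_n=k]\le(Ck/n)^{n/2},\qquad k\ge1,$$
the case $k\ge n$ being trivial. For $k=0$, we have $\Phi=e^{-c_0n^{3/2}}$.

Let $Y=K_n\log n/n$ and fix $0<\gamma<1-2\sigma_+$. By (2), $\mathbb Ee^{\gamma nY}=e^{o(n)}$. Hence, for any set $F$,
$$\mathbb E[\Phi\,\mathbb 1_{Y\in F}]\le e^{-c_0n^{3/2}}+\exp\Big(-\frac n2\log\log n+n\sup_{y\in F}\big[\tfrac12\log(Cy)-\gamma y\big]+o(n)\Big).$$
The supremum is finite for $F=[0,\infty)$. For $F=[1/L,L]^c$, it tends to $-\infty$ as $L\to\infty$. Apply Lemma A.1 with $I=\frac n2\log\log n$, $u=O(n)$, and $v/n$ arbitrarily large. ∎

#### Proof of Proposition 3.3

Let $s_n=n^{3/5}$ and $z=z(\bar\sigma)$, and define
$$J_z(a,y)=\frac{\lambda^2}{(ay)^2}+b_0a+\frac{z^2y}2,\qquad a,y>0.$$
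By the inequality of arithmetic and geometric means, its unique minimizer $(a_*,y_*)$ is given by
$$b_0a_*=\frac{z^2y_*}2=\Big(\frac{\lambda^2b_0^2z^4}2\Big)^{1/5}.$$
The minimum $J_z^*=\frac52b_0a_*$ is continuous and strictly increasing in $z$. We apply Lemma A.2 with $I_n=J_z^*s_n$.

*Lower bound on the evidence.* Put $m=zy_*s_n$ and $\theta=m(a_*s_n)^2/\lambda$, and take $M_1,M_2$ from Lemma A.3 at $\bar\sigma$. Restrict the hyperparameters to
$$\bar\sigma-\frac1n\le\sigma\le\bar\sigma,\qquad\tau\le1,\qquad0\le\frac{\kappa\theta^\sigma}{\Gamma(1-\sigma)}-\frac m{M_1}\le1.$$
Here $n^{-C}\le\kappa=o(s_n)$, so this set has prior mass $e^{-o(s_n)}$.

Tilt the intensity of the points $u_k=\theta r_k$ by $e^{f_z(u)}$. By (3) and dominated convergence, the density of the tilted process with respect to the original one is $\exp(\sum f_z(u_k)+o(s_n))$. Under the tilted law, Chebyshev's inequality, a first moment bound and $M_2=zM_1$ show that, with probability tending to one,
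$$\sum u_k\sim m,\qquad\sum u_k^2\sim zm,\qquad\max u_k\le\log n.$$
On this event $\sum f_z(u_k)\sim z^2y_*s_n/2$. Its prior probability is therefore at least $\exp(-z^2y_*s_n/2-o(s_n))$.

Given such weights, require $|\alpha^2\sum r_k/\lambda-1|\le1/n$. This forces $\alpha\sim a_*s_n$ and has prior probability $\exp(-b_0a_*s_n+o(s_n))$. Lemma 4.1 then applies with $x\sim\Delta/(a_*y_*s_n^2)$, and its bound is $s_n\lambda^2/(a_*y_*)^2+o(s_n)$. By (5), $\mathrm{KL}(P_0\|\mathbb P)\le I_n+o(s_n)$.

*A tail bound for $N$.* By the tails of the hyperpriors and Lemma 4.2, we may restrict to
$$\mathcal G,\qquad\alpha\ge1,\qquad\tau\le s_n\log n,\qquad|\sigma|\le s_n\log n.$$
The excluded part of $T$ has probability at most $e^{-cs_n\log n}$. For these hyperparameters, (4) gives $1-w(p)\le C\tau p/\alpha^2$.

Fix $z'>0$, let $k$ satisfy $\alpha k\ge n^{11/10}$, and put $m=z'k$. On $\mathcal G\cap\{N\ge k\}$,
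$$\sum_{\text{small}}f_{z'}(mp_l)\ge(1-4n^{-1/4})z'^2k/2.$$
Campbell's formula gives
$$\mathbb P(\mathcal G,N\ge k\mid\kappa,\sigma,\tau,\alpha)\le\exp\Big(-(1-4n^{-1/4})\frac{z'^2k}2+\bar\kappa m^\sigma\mathcal I\Big), \tag{15}$$
where
$$\mathcal I=\int_0^{m\alpha\varepsilon_n}(e^{f_{z'}(u)}-1)u^{-1-\sigma}w(u/m)\,du.$$
Uniformly in the hyperparameters, $m\alpha\varepsilon_n\to\infty$, and $w(u/m)\to1$ for $u$ in compact sets. Suppose that $\sigma\le\sigma_1$ and $z'<z(\sigma_1)$, for a fixed $\sigma_1\in(0,\bar\sigma]$. Then (6) and dominated convergence give
$$\mathcal I\le-c\,(2z')^{\sigma_1-\sigma}<0. \tag{16}$$
The last term in (15) can then be dropped, whatever the value of $\kappa$.

*Upper bound.* Write $a=\alpha/s_n$ and $y=N/s_n$, and work on $T\cap\{\sigma\le\sigma_1\}$. For small $\epsilon$ and large $L$, each of the following regions has probability at most $e^{-C's_n}$, with $C'$ as large as we like:

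- $ay\le\epsilon$, by Lemma 4.2(i);
- $a\ge L$, by the prior on $\alpha$;
- $ay\ge\epsilon$ and $y\ge L$, by (15) with $k=\max(Ls_n,\epsilon s_n^2/\alpha)$.

Cover the remaining compact set by finitely many small boxes. On a box around $(a,y)$, the prior on $\alpha$, the bound (15) and Lemma 4.2(i) contribute the exponents $b_0a$, $z'^2y/2$ and $\lambda^2/(ay)^2$, in units of $s_n$. Shrinking the boxes and letting $z'\uparrow z(\sigma_1)$ gives
$$\mathbb P(T,\ \sigma\le\sigma_1)\le\exp\big(-J^*_{z(\sigma_1)}s_n+o(s_n)\big).$$
With $\sigma_1=\bar\sigma$, this verifies the hypotheses of Lemma A.2. The same covering shows that the complement of any neighborhood of $(a_*,y_*)$ is negligible. With $\sigma_1<\bar\sigma$, Lemma A.3 shows that $\{\sigma\le\sigma_1\}$ is negligible. This proves the first two limits.

*The number of communities.* Restrict to $\sigma\ge\bar\sigma/2$, $a\ge a_*/2$ and $y\ge y_*/2$, and use (15) with $k=y_*s_n/2$. If $\bar\kappa s_n^\sigma\ge s_n\log n$, take $z'<z$; by (16) the bound is at most $e^{-cs_n\log n}$. If $\bar\kappa s_n^\sigma\le s_n/\log n$, the last term of (15) is $o(s_n)$ for every fixed $z'$, and we take $z'$ large. Both cases are negligible. Hence $\bar\kappa=s_n^{1-\sigma}n^{o(1)}$ a posteriori.

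By (4) and the bound on $1-w$,
$$\Psi(n)=\int_0^\infty(1-e^{-\lambda n^2p})\nu(p)\,dp\asymp\bar\kappa n^{2\sigma}=n^{(3+7\sigma)/5+o(1)}.$$
Given the hyperparameters, $K_n$ is Poisson with this mean. It lies outside $[\Psi(n)/2,2\Psi(n)]$ with probability at most $2e^{-c\Psi(n)}$, which is negligible because $\Psi(n)/s_n\to\infty$. Since $\sigma\to\bar\sigma$ a posteriori, the last limit follows. ∎
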